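# When Do Nearest-Neighbors Medians Stop?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The ATTRACTORS clustering algorithm repeatedly replaces a point by the coordinate-wise median of its $m$ nearest observations, and defines clusters through the fixpoints that are reached. We ask which norms, used to select the neighbors, guarantee that a fixpoint is reached, and which guarantee that one exists. Both questions have the same answer: the weighted $\ell^1$ norms and no others. For every other norm, including the Euclidean norm in dimension $p\ge2$, an open set of samples has no fixpoint. The failure persists in large random samples. With Euclidean neighbors, $n$ standard normal observations in dimension $p\ge2$ and $m=[\alpha n]$, the probability that there is no fixpoint stays bounded away from zero for every fixed $0<\alpha<1$. If the norm is not a weighted $\ell^1$ norm, the density is positive and Lipschitz on some ball, $m$ exceeds a constant and $m=o(n^{2/(p+2)})$, the algorithm runs forever with probability tending to one.

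**Keywords:** cluster analysis; local median; nearest neighbors; fixpoint; termination

## 1. INTRODUCTION

Mode-seeking methods move each observation toward a region of high density and group the observations that arrive at the same place. Mean shift [1] does this with local averages. Local medians are used in CLUES [2], in median shift [3], and in the ATTRACTORS algorithm of Peña, Viladomat and Zamar [4]. ATTRACTORS finds the $m$ observations closest to the current point in Euclidean distance, moves to their coordinate-wise median, and repeats until the point no longer changes. In ref. 4, existence of fixpoints and convergence to them are proved for univariate populations, and the multivariate case is left open.

Convergence proofs for related algorithms rely on an objective that improves at each step. Mean shift with the Epanechnikov kernel stops in finitely many steps [5], and Yamasaki and Tanaka [6] prove convergence for a large class of smooth kernels. Descent also underlies the $k$-median algorithm with $\ell^1$ distances [7] and the concentration step of robust estimation [8]. The median shift for binary data in ref. 9 uses the Hamming distance, which is again an $\ell^1$ distance. Banerjee, Guo and Wang [10] characterize the losses that the mean minimizes, and recent papers study the mixing of two norms in clustering as an optimization problem [11,12]. These results do not say what an iteration does when its center is not matched to its distance. It might have another objective, or it might cycle from some starting points and stop from others.

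ATTRACTORS has such a mismatch, because its median minimizes $\ell^1$ distances while its neighbors are Euclidean. We therefore ask: for which norms on the neighbors must the algorithm stop? We show that this property characterizes the weighted $\ell^1$ norms. Under any other norm there is an open set of samples on which the iteration stops from no starting point.

One might expect such samples to become negligible as $n$ grows. For a smooth positive density, the population map has a fixpoint by Brouwer's theorem, and the sample map converges to the population map uniformly on compact sets. We show that this expectation is wrong. Even where the population map contracts toward a fixpoint, the sample map has no fixpoint nearby with probability bounded away from zero. To our knowledge, both the characterization and its large-sample counterparts are new.

Section 2 fixes the definitions and Section 3 states the results. Section 4 discusses what they mean for the algorithm. Section 5 gives a 16-point example that can be checked by hand, and Section 6 concludes. The proofs are in the Appendix.

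## 2. LOCAL MEDIANS IN A GENERAL NORM

Let $\|\cdot\|$ be a norm on $\mathbb R^p$, with closed balls $B(x,r)$. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. A *weighted $\ell^1$ norm* has the form $\sum_jc_j|x_j|$ with all $c_j>0$.

DEFINITION 1: Given observations $X_1,\dots,X_n$ and $1\le m\le n$, let $N(x)$ be the $m$ observations closest to $x$ in $\|\cdot\|$, with ties resolved in favor of smaller indices. The sample local median $\hat g(x)$ is the coordinate-wise median of $N(x)$. For even $m$, a median is the midpoint of the two middle values.

The iteration $x_{k+1}=\hat g(x_k)$ *stops* if it reaches a fixpoint of $\hat g$. Since $\hat g$ takes finitely many values, it otherwise enters a cycle of length at least two. ATTRACTORS produces an output only if the iteration stops from every observation.

DEFINITION 2: Let $P$ have a positive continuous density $f$, and let $0<\alpha<1$. Define $\rho(x)$ by $P(B(x,\rho(x)))=\alpha$. The population local median $g_\alpha(x)$ is the coordinate-wise median of $P$ conditioned on this ball.

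DEFINITION 3: A fixpoint $x^*$ of $g_\alpha$ is *contracting* if the Jacobian $Dg_\alpha(x^*)$ exists and has spectral norm less than one. Its *basin* is the set of points whose iterates under $g_\alpha$ converge to $x^*$.

## 3. THEORETICAL RESULTS

The first theorem makes no assumption of smoothness, strict convexity or coordinate symmetry on the norm.

THEOREM 1: For a norm on $\mathbb R^p$, the following are equivalent.

(a) It is a weighted $\ell^1$ norm.

(b) For all $n\ge m$ and every sample, the iteration stops from every starting point.

(c) For all $n\ge m$ and Lebesgue-almost every sample, $\hat g$ has a fixpoint.

If (a) fails, there is an integer $G$ such that, for every sufficiently large $m$, a nonempty open set of samples of size $m+G$ has no fixpoint.

The implication from (a) to (b) is the familiar descent argument [7,8], and our contribution is the converse. On the line every norm satisfies (a), so the difficulty cannot be seen there.

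The converse rests on a configuration that we call a trap. In it, the first coordinate drives the second, and the second pushes the first back. This is negative feedback, a well-known source of oscillation in discrete networks [13]. We show that every norm violating (a) allows such feedback. The equilibrium of the feedback is then placed in a gap of the data, where no median can fall.

The number of specially placed observations in a trap does not grow with $m$. This lets us pass to random samples. From now on, the observations are independent with density $f$.

THEOREM 2: Suppose the norm is not a weighted $\ell^1$ norm. Let $f$ be positive and continuously differentiable, fix $0<\alpha<1$, and take $m=[\alpha n]$. If $x^*$ is a contracting fixpoint of $g_\alpha$, there is $c>0$ with the following properties.

(a) For every compact subset $\mathcal K$ of the basin of $x^*$,
$$\liminf_{n\to\infty}\Pr(\text{the iteration stops from no point of }\mathcal K)\ge c.$$

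(b) If $x^*$ is the only fixpoint of $g_\alpha$, then
$$\liminf_{n\to\infty}\Pr(\hat g\text{ has no fixpoint in }\mathbb R^p)\ge c.$$

Two powers of $n$ cancel in the proof. A trap with a given center and radius has probability at least of order $n^{-(p+1)/2}$, and there are of order $n^{(p+1)/2}$ distinguishable centers and radii at which it can form.

The hypotheses hold in the most standard models. Both corollaries include the Euclidean norm.

COROLLARY 1: Let $p\ge2$, use an $\ell^q$ norm with $1<q\le\infty$, and let the data be standard normal. For every fixed $0<\alpha<1$ and $m=[\alpha n]$, the probability that $\hat g$ has no fixpoint stays bounded away from zero as $n\to\infty$.

COROLLARY 2: For the same dimensions and norms, let $f$ be positive and twice continuously differentiable, with a mode $x_0$ at which the Hessian is negative definite. For all sufficiently small $\alpha$, Theorem 2(a) applies to a contracting fixpoint $x_\alpha^*$, and $x^*_\alpha\to x_0$ as $\alpha\to0$.

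When the neighborhoods are small, many separate regions can each hold a trap, and failure becomes typical.

THEOREM 3: Suppose the norm is not a weighted $\ell^1$ norm. There is $m_0$, depending only on the norm, with the following property. If $f$ is positive and Lipschitz on some closed ball, and $m_0\le m=o(n^{2/(p+2)})$, then there are $c,C>0$ such that, for all large $n$,
$$\Pr(\text{the iteration stops from every observation})\le C\exp\left(-c\,n/m^{1+p/2}\right).$$
In particular, this probability tends to zero.

## 4. THE CHOICE OF THE NORM

Theorem 1 gives a simple repair: select the neighbors with a weighted $\ell^1$ distance. No other change of norm guarantees termination. The weights may be computed from the sample, for instance as reciprocals of the median absolute deviations. Alternatively, one may keep Euclidean neighbors and use the spatial median, to which the descent argument applies unchanged. The merging steps of ref. 4 cannot help, because they begin after all the iterations have stopped.

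Our negative results concern the stopping rule and the definition of clusters through fixpoints. They do not say that the iterates are far from the cluster centers. The traps used for Theorem 2 confine the iterates to boxes of diameter $O(1/n)$, so a numerical tolerance or an iteration limit can conceal them. We have not estimated the constants $c$ and $m_0$, and the theorems do not measure how often cycles occur at a given sample size.

## 5. AN EXAMPLE

Take Euclidean neighbors in the plane, with $n=16$ and $m=11$. The six inner observations are
$$(-1,-5),\ (-1,-3),\ (-1,-1),\ (1,1),\ (1,3),\ (1,5).$$
The ten outer observations form five pairs $z\pm v$. Two pairs have $z=0$, with $v=(100,6)$ and $v=(100,7)$. Three have $v=(6,-100)$ and $z=(0,t)$, for $t=-2,0,2$.

In each coordinate, five outer values lie below the inner values and five lie above. Hence the median of any eleven observations belongs to $\Gamma=\{\pm1\}\times\{\pm1,\pm3,\pm5\}$. For $x\in\Gamma$ and each pair,
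$$|x-z|^2\le50,\qquad 10036\le|v|^2\le10049,\qquad|\langle x-z,v\rangle|\ge65.$$
The disc of radius 100 around $x$ therefore contains the inner observations and exactly one point of each pair, namely $z+v$ if $\langle x-z,v\rangle>0$ and $z-v$ otherwise.

Put $a=2$ if $x_1=1$ and $a=0$ otherwise, and let $d$ count the values $t\in\{-2,0,2\}$ exceeding $x_2$. Of the five outer neighbors, $a+d$ lie to the right and $a+3-d$ lie above. Thus the first coordinate of $\hat g(x)$ is $1$ exactly when $a+d\ge3$, and the second is $1+2(a-d)$.

**Table 1.** The map $\hat g$ on $\Gamma$.

| | $x_2=-5$ or $-3$ | $x_2=-1$ | $x_2=1$ | $x_2=3$ or $5$ |
|---|---|---|---|---|
| $x_1=-1$ | $(1,-5)$ | $(-1,-3)$ | $(-1,-1)$ | $(-1,1)$ |
| $x_1=1$ | $(1,-1)$ | $(1,1)$ | $(1,3)$ | $(-1,5)$ |

There is no fixpoint. Every starting point in the plane enters the cycle
$$(1,-5)\to(1,-1)\to(1,1)\to(1,3)\to(-1,5)\to(-1,1)\to(-1,-1)\to(-1,-3)\to(1,-5).$$

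## 6. CONCLUSIONS

1. The coordinate-wise local median iteration is guaranteed to stop, or even to have a fixpoint, exactly when the norm is a weighted $\ell^1$ norm.

2. For other norms, a large sample does not remove the problem. Failure has nonvanishing probability under the conditions of Theorem 2, and probability tending to one under those of Theorem 3.

We leave open the range of $m$ between order $n^{2/(p+2)}$ and order $n$, and the size of the probability in Corollary 1.

## APPENDIX

Signs of vectors are taken coordinate-wise, with $\operatorname{sgn}0=0$. A sample is *generic* if, in each coordinate, its values are distinct. Samples from a density are almost surely generic. For a generic sample,
$$\hat g(x)=x\quad\Longrightarrow\quad T(x):=\sum_{y\in N(x)}\operatorname{sgn}(y-x)=0.\tag{A.1}$$

### CONSTRUCTION OF THE TRAP

In this part the norm is not a weighted $\ell^1$ norm, so $p\ge2$. Call $y$ *regular* if it has no zero coordinate and the norm is differentiable at $y$. Almost every point is regular [14, Theorem 25.5]. Write $s(y)=\operatorname{sgn}y$ and $u(y)=\nabla\|y\|$.

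LEMMA 1: After a permutation of the coordinates, there are regular unit vectors $y^1,y^2$, weights $w_1,w_2>0$ and a number $\lambda$ such that $M=\sum_kw_k\,s(y^k)u(y^k)^{\mathrm T}$ satisfies
$$\lambda>\max(M_{22},0),\qquad \kappa:=-M_{11}-\frac{M_{12}M_{21}}{\lambda-M_{22}}>0.$$

Proof: If $s_j(y)u_j(y)<0$ for some regular unit vector $y$, make $j$ the first coordinate, take $y^1=y^2=y$, and take $\lambda$ large. We may therefore assume that $s_ju_j=|u_j|$ at all regular points.

Fix $j\ne l$ and put $v(y)=(|u_l|,|u_j|)$, so that $(s_ju_l,s_lu_j)=s_js_l\,v(y)$. Divide the regular points into two classes according to the sign of $s_js_l$. Suppose that $y^1$ is in the positive class, $y^2$ is in the negative class, and $v(y^1),v(y^2)$ are linearly independent. These vectors are nonnegative, so some $w_1v(y^1)-w_2v(y^2)$ with $w_1,w_2>0$ has entries of strictly opposite signs. Then $M_{jl}M_{lj}<0$ and $M_{ll}\ge0$. Relabel $(j,l)$ as $(1,2)$ and take $\lambda$ slightly above $M_{22}$.

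It remains to exclude the case where no such choice exists for any $j\neq l$. Since $u$ is bounded and $\langle u(y),y\rangle=\|y\|$, we have $\langle u(y),z\rangle\to\|z\|$ as regular $y\to z$. Taking $z=e_j\pm e_l$ shows that each class contains a point with $v(y)\ne0$. Hence all the vectors $v(y)$ lie on one line through the origin. Taking $z=e_j$ and $z=e_l$ shows that this line is not an axis.

Consequently $|u_l|=c_l|u_1|$ at every regular point, for constants $c_l>0$. Put $\nu(y)=\sum_lc_l|y_l|$. Then $u=|u_1|\nabla\nu$, and the inner product with $y$ gives $\|y\|=|u_1|\nu(y)$. So $\log(\|y\|/\nu(y))$ has zero gradient almost everywhere. It is locally Lipschitz on the connected set $\mathbb R^p\setminus\{0\}$, hence constant. The norm is then a weighted $\ell^1$ norm, a contradiction. ■

Write $s^k=s(y^k)$ and $u^k=u(y^k)$. Define $b>1$ by
$$(\lambda-M_{22})(b-1)=4|M_{21}|+1,$$
and fix $R$ such that $\|h\|+|h|_\infty\le R-1$ whenever $|h|_\infty\le b+4$. For a large number $L\ge2$, put $\eta=1/L$ and
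$$I_1=[-1,3],\quad I_2=[-b,b],\quad I_j=[-\eta,\eta]\ \ (j\ge3),\qquad Q=\prod_jI_j+[-\eta,\eta]^p.$$

A trap has a center $z$, a radius $r$, a scale $\varepsilon\le\varepsilon_0r$ and an integer height $H$. The small constants $\delta$ and $\varepsilon_0$ are fixed below. The trap uses two kinds of pairs $Y^+,Y^-$.

A *gate* of type $k$ at level $t$ satisfies
$$\left|\frac{Y^\pm-z}r\mp y^k\right|_\infty<\delta,\qquad\big|\,\|Y^\pm-z\|-r\mp\varepsilon t\,\big|<\eta\varepsilon.\tag{A.2}$$
We use one for each $k\in\{1,2\}$ and each $t\in\frac2{Lw_k}\mathbb Z\cap[-R,R]$. Let $G$ be the number of gates.

A *rung* in coordinate $j$ at level $t$ satisfies
$$|Y^\pm_j-z_j-\varepsilon t|<\eta\varepsilon,\qquad\delta r<\pm(Y_l^\pm-z_l)<2\delta r\quad(l\ne j).\tag{A.3}$$
For every $j$ we use $H$ rungs at each endpoint of $I_j$, and call them the *walls*. In coordinate 2 we also use one rung at each level in $\frac4{L\lambda}\mathbb Z\cap[-b,b]$, and call them the *ladder*. Let $K$ be the total number of points in rungs.

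The *layer* is the set
$$\big\{y:\big|\|y-z\|-r\big|\le3R\varepsilon\big\}\ \cup\ \bigcup_j\big\{y\in B(z,r):|y_j-z_j|\le R\varepsilon\big\}.$$
Its complement consists of the *exterior* $\{\|y-z\|>r+3R\varepsilon\}$ and $2^p$ *sectors* inside the ball, indexed by $\sigma=\operatorname{sgn}(y-z)\in\{\pm1\}^p$.

Given $L$, choose $\delta$ and then $\varepsilon_0$ so small that the following hold.

(i) We have $R\varepsilon_0<\min(\delta,1/8)$, all rung points lie in $B(z,r/2)$, and gate points satisfy $\pm s^k_j(Y^\pm_j-z_j)>\delta r$ for all $j$.

(ii) Each region in (A.2) and (A.3) has volume at least a constant times $\varepsilon r^{p-1}$. Each sector has volume at least a constant times $r^p$.

(iii) For $x=z+\varepsilon h$ with $h\in Q$, each gate satisfies
$$\left|\frac{\|Y^\pm-x\|-r}\varepsilon\pm a\right|\le2\eta,\qquad\text{where }a=\langle u^k,h\rangle-t.\tag{A.4}$$

To obtain (iii), note that by convexity $\|Y^\pm-x\|-\|Y^\pm-z\|$ lies between $-\varepsilon\langle\xi,h\rangle$ and $-\varepsilon\langle\xi',h\rangle$, where $\xi,\xi'$ are subgradients of the norm at $(Y^\pm-z)/r$ and $(Y^\pm-x)/r$. Subgradients at points tending to $\pm y^k$ tend to $\pm u^k$ [14, Corollary 24.5.1].

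A sample *has a trap* if its observations in the layer are exactly the listed gates and rungs, and its sector counts $n_\sigma$ satisfy
$$\sum_\sigma n_\sigma=m-G-K,\qquad\Big|\sum_\sigma\sigma n_\sigma\Big|_\infty\le2^p.\tag{A.5}$$
A *seeded* trap has one more observation in the layer, the *seed* $z-\varepsilon e_1$, and has $m-1$ in place of $m$ in (A.5). The exterior is unrestricted.

LEMMA 2: If $L$ is large enough, depending only on the norm, and $4H>G+2^p$, then for any generic sample with a trap, seeded or not, $\hat g$ maps $z+\varepsilon Q$ into itself and has no fixpoint there.

Proof: Let $x=z+\varepsilon h$ with $h\in Q$. Sector points, rung points and the seed are closer to $x$ than $r-2R\varepsilon$. Exterior points are farther than $r+2R\varepsilon$, and gate points lie strictly between these distances. By (A.5), $N(x)$ consists of the first group and the nearest $G$ of the $2G$ gate points.

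Let $\tau$ be the upper end of the $j$th side of $z+\varepsilon Q$. Give a neighbor the score $+1$ if its $j$th coordinate is at most $\tau$, and $-1$ otherwise. The $4H$ wall points of coordinate $j$ score $+1$, as do the seed and any ladder points of that coordinate. Rungs of other coordinates cancel in pairs. The total is therefore at least $4H-G-2^p>0$, and the $j$th median is at most $\tau$. The lower end is treated in the same way. This proves invariance.

We now compute $T(x)$. In this proof, constants in $O(\cdot)$ do not depend on $L$ or $H$.

By (A.4), every gate has a point at distance at least $r-2\eta\varepsilon$ from $x$, and a point at distance at most $r+2\eta\varepsilon$. If a gate has $|a|>4\eta$, one of its points is therefore strictly nearer than $G$ gate points, and the other is strictly farther than $G$ gate points. Such a gate contributes $s^k\operatorname{sgn}a$ to $T(x)$. Only $O(1)$ gates have $|a|\le4\eta$. Since
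$$\sum_t\operatorname{sgn}(\langle u^k,h\rangle-t)=Lw_k\langle u^k,h\rangle+O(1),$$
the gates contribute $LMh+O(1)$.

A rung in coordinate $j$ contributes only to $T_j$, and contributes $2\operatorname{sgn}(t-h_j)$ unless $|t-h_j|<\eta$. So the ladder contributes $-L\lambda h_2e_2+O(1)$. The sectors and the seed contribute $O(1)$. Writing $\beta$ for the contribution of the walls, we obtain
$$T(x)=LMh-L\lambda h_2e_2+\beta+O(1).$$
Half of the wall points of coordinate $j$ lie on each side of $z_j$, so
$$h_j\beta_j\le0\quad\text{for all }j.\tag{A.6}$$

Suppose $x$ is a fixpoint, so that $T(x)=0$. Recall that $|h_1|\le4$ and $|h_j|\le2/L$ for $j\ge3$. If $|h_2|\ge b-\eta$, the definition of $b$ gives $\operatorname{sgn}(h_2)T_2(x)\le-L+O(1)$, which is impossible for large $L$. Hence $|h_2|<b-\eta$ and $\beta_2=0$. The equation $T_2(x)=0$ now gives
$$h_2=\frac{M_{21}h_1}{\lambda-M_{22}}+O(1/L),\qquad\text{and so}\qquad T_1(x)=-\kappa Lh_1+\beta_1+O(1).$$

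Finally, $x_1$ is the first coordinate of a neighbor, or the midpoint of two consecutive such values. In the scale of $h$, some of these values are within $\eta$ of $-1$, some are within $\eta$ of $3$, and none lies between the two groups. Thus $h_1$ is within $\eta$ of $-1$, $1$ or $3$. By (A.6),
$$\operatorname{sgn}(h_1)T_1(x)\le-\kappa L(1-\eta)+O(1)<0$$
for large $L$, a contradiction. ■

From now on $L,\delta,\varepsilon_0$ and $G$ are fixed, and $4H>G+2^p$.

LEMMA 3: Fix $H$ and $C_1$. Consider a Poisson process whose expected count is at least $1/C_1$ in each region of (A.2) and (A.3), and at most $C_1$ in the layer. Suppose its expected sector counts satisfy
$$\mu_\sigma\ge m/C_1,\qquad\Big|\sum_\sigma(1,\sigma)\mu_\sigma-(m,0)\Big|\le C_1\sqrt m.$$
For $m\ge m_1$, with probability at least $cm^{-(p+1)/2}$, the process has a trap with $|n_\sigma-\mu_\sigma|\le C_2\sqrt m$ for all $\sigma$. The positive constants $m_1,c,C_2$ depend only on the norm, $H$ and $C_1$. The same holds with $m-1$ in place of $m$ in (A.5).

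Proof: The layer contains exactly $2G+K$ points with probability bounded below. Given this, they are independent, and each falls in its prescribed region with probability bounded below.

The sector counts are independent of the layer and of each other. The linear map $(\nu_\sigma)\mapsto\sum_\sigma(1,\sigma)\nu_\sigma$ is onto $\mathbb R^{p+1}$. The preimage of $(m-G-K,0)$ is therefore an affine space of dimension $d=2^p-p-1$, passing within $O(\sqrt m)$ of $(\mu_\sigma)$. Choose at least $cm^{d/2}$ of its points within $O(\sqrt m)$ of $(\mu_\sigma)$, pairwise at distance at least 2 in the maximum norm. Round their entries up or down while preserving the sum. This gives distinct integer vectors satisfying (A.5). By Stirling's formula, each has probability at least $cm^{-2^p/2}$. Summing gives the bound. The case of $m-1$ is identical. ■

### PROOF OF THEOREM 1

Proof: Assume (a). The median $\operatorname{med}S$ of the observations indexed by $S$ minimizes $\sum_{i\in S}\|X_i-x\|$ over $x$. Call the minimum $F(S)$. If $|S|=m$ and $S'$ indexes $N(\operatorname{med}S)$, then
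$$F(S')\le\sum_{i\in S'}\|X_i-\operatorname{med}S\|\le F(S).$$
If $F(S')=F(S)$, then $S$ is also a nearest set of $\operatorname{med}S$. By the tie rule, either $S'=S$ or $S'$ has a smaller sum of indices. Thus $(F(S),\sum_{i\in S}i)$ decreases lexicographically until the set no longer changes. This proves (b), and (b) implies (c).

Suppose (a) fails. Fix $H$, let $m\ge G+K$, and build a trap with $z=0$, $r=1$, $\varepsilon=\varepsilon_0$ and empty exterior. To satisfy (A.5), divide $m-G-K$ points as evenly as possible between two opposite sectors. The generic samples of this kind form a nonempty open set, and their size is $m+G$.

Over the whole sample, the scores in the proof of Lemma 2 total at least $4H-2^p$, because the gates cancel in pairs. For any $x\in\mathbb R^p$, the set $N(x)$ omits only $G$ observations, so its total is still positive. Hence $\hat g(\mathbb R^p)\subset\varepsilon Q$. By Lemma 2 there is no fixpoint, and (c) fails. ■

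### PROOF OF THEOREM 2

Proof: *Step 1: the population equations.* For $\theta=(x,r)$ put
$$\psi_\theta(y)=\mathbf 1\{y\in B(x,r)\}\,(1,\operatorname{sgn}(y-x)),$$
$$\Psi(\theta)=\int\psi_\theta f=r^p\int_{\|v\|\le1}(1,\operatorname{sgn}v)f(x+rv)\,dv.$$
The map $\Psi=(\Psi_0,\dots,\Psi_p)$ is continuously differentiable, and $\partial_r\Psi_0>0$ by polar coordinates. So $\rho$ and $V(x)=(\Psi_1,\dots,\Psi_p)(x,\rho(x))$ are continuously differentiable. The conditional medians are unique, so $g_\alpha$ is continuous and its fixpoints are the zeros of $V$.

Let $\ell_j(x,t)$ be the integral of $f$ over the section $\{y_j=t\}$ of $B(x,\rho(x))$. It is positive and continuous near $(x^*,x_j^*)$, and
$$V_j(x)=2\int_{x_j}^{g_\alpha(x)_j}\ell_j(x,t)\,dt.$$
With $A=DV(x^*)$ and $\Lambda=\operatorname{diag}(2\ell_j(x^*,x^*_j))$, it follows that
$$Dg_\alpha(x^*)=I+\Lambda^{-1}A.\tag{A.7}$$
This identity holds at any fixpoint. Since $x^*$ is contracting, there is $c_0>0$ such that
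$$\langle\Lambda^{-1}h,Ah\rangle\le-c_0|h|^2.\tag{A.8}$$

Put $\theta^*=(x^*,\rho(x^*))$ and $J=D\Psi(\theta^*)$. The chain rule gives
$$J(h,\varrho)=(0,Ah)+\big(\varrho-\langle\nabla\rho(x^*),h\rangle\big)\,\partial_r\Psi(\theta^*).$$
Since $\partial_r\Psi_0>0$ and $A$ is invertible, $J$ is invertible. Moreover,
$$J(h,\varrho)=(0,v)+e\quad\Longrightarrow\quad|\varrho|\le C(|h|+|e|),\quad|Ah-v|\le C|e|.\tag{A.9}$$

We will choose a small $\gamma>0$, then $H$, and then take $n$ large. Constants $C$ depend on neither $\gamma$ nor $H$, and constants $C_\gamma$ do not depend on $H$. Let $U$ be a small open ball around $\theta^*$ on which $D\Psi$ is within $\gamma$ of $J$. Shrink it so that, for any $(z,r),(x,r')\in U$, we have $|x-z|_\infty<\delta r$ and $B(z,r/2)$ lies in the interior of $B(x,r')$.

*Step 2: a trap with well-behaved surroundings.* Fix $\theta_0=(z,r)$ with $|\theta_0-\theta^*|\le n^{-1/2}$, and take $\varepsilon=1/n$. For the Poisson process of intensity $nf$,
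$$\sum_\sigma(1,\sigma)\mu_\sigma=n\Psi(\theta_0)+O(1)=(m,0)+O(\sqrt n).$$
Together with (ii), this shows that Lemma 3 applies uniformly in $\theta_0$.

The event of that lemma does not involve the exterior and places exactly $m+G$ points elsewhere. Conditioning on a total of $n$ points multiplies its probability by
$$\Pr(\mathrm{Poisson}(\mu_{\rm ext})=n-m-G)\big/\Pr(\mathrm{Poisson}(n)=n),$$
where $\mu_{\rm ext}=n-m+O(\sqrt n)$ is the expected exterior count. This ratio is bounded below by Stirling's formula. So the event has probability at least $cn^{-(p+1)/2}$ for our sample.

Call the observations outside the layer *free*, and let $S(\theta)$ be the sum of $\psi_\theta$ over them. We claim that, given this event, with probability at least $1/2$,
$$|S(\theta)-S(\theta_0)-nJ(\theta-\theta_0)|\le C_\gamma+C\gamma n|\theta-\theta_0|\quad\text{for all }\theta\in U.\tag{A.10}$$

Condition further on the observations in the layer, and on which sector (or the exterior) contains each free observation. The free observations are then independent. Their densities add up to zero on the layer and to $(1+O(n^{-1/2}))nf$ off it.

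For $\theta'\in U$, all $\psi_\theta$ with $\theta\in U$ and $|\theta-\theta'|\le d$ agree with $\psi_{\theta'}$ outside a set $\Delta(\theta',d)$ of probability at most $Cd$. This set is a shell and $p$ slabs of width $O(d)$, within a fixed bounded region. The layer has probability at most $C/n$. Hence, for large $n$, the mean of $S(\theta)-S(\theta_0)$ is within $C+C\gamma n|\theta-\theta_0|$ of $nJ(\theta-\theta_0)$, and its coordinates have variance at most $Cn|\theta-\theta_0|$.

For each $t=2^k$, take a $\gamma t/n$-net of $U\cap\{|\theta-\theta_0|\le t/n\}$ with at most $C\gamma^{-p-1}$ points. By Chebyshev's inequality, except with probability $C\gamma^{-p-3}/t$, the following hold at every net point $\theta'$: the increment $S(\theta')-S(\theta_0)$ is within $\gamma t$ of its mean, and $\Delta(\theta',\gamma t/n)$ contains at most $C\gamma t$ free observations. The exceptional probabilities sum to at most $1/2$ over $t\ge t_0(\gamma)$, for a suitable $t_0(\gamma)$. For any $\theta\in U$, use the smallest dyadic $t\ge\max(t_0,n|\theta-\theta_0|)$ and the nearest net point. This proves (A.10).

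Let $E(\theta_0)$ be the event that the sample is generic, has a trap at $\theta_0$, and satisfies (A.10). We have shown that
$$\Pr(E(\theta_0))\ge cn^{-(p+1)/2},\tag{A.11}$$
where $c>0$ may depend on $H$.

*Step 3: the walls exclude fixpoints outside the box.* Let $\hat\rho(x)$ be the distance from $x$ to its $m$th neighbor. Suppose that $E(\theta_0)$ holds and that $x$ is a fixpoint with $\theta=(x,\hat\rho(x))\in U$. Write $\zeta=(h,\varrho)=n(\theta-\theta_0)$. By Lemma 2, $h\notin Q$. By (A.1),
$$\sum_{y\in N(x)}(1,\operatorname{sgn}(y-x))=(m,0).$$

We evaluate the left side. By the choice of $U$, all rung points are neighbors, and each rung still cancels in the coordinates other than its own. So the rungs contribute $(K,\beta)$, up to a bounded ladder term, where the wall contribution $\beta$ satisfies (A.6). The gates contribute a bounded term. Neither bound depends on $H$.

The free neighbors contribute $S(\theta)$, apart from omitted ties on the boundary of the ball. Letting the radius increase to $\hat\rho(x)$ in (A.10) shows that there are at most $C_\gamma+C\gamma|\zeta|$ such ties. Also, $S(\theta_0)$ is within $C$ of $(m-K,0)$ by (A.5). Therefore
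$$J\zeta=-(0,\beta)+e,\qquad|e|\le C_\gamma+C\gamma|\zeta|.$$
For small $\gamma$, (A.9) gives $|Ah+\beta|\le C_\gamma+C\gamma|h|$. Taking $\gamma$ small compared with $c_0$ and using (A.8), we get
$$\langle\Lambda^{-1}h,\beta\rangle\ge-C_\gamma|h|.$$

On the other hand, $h=tq$ for some $t>1$ and some $q$ on the boundary of $Q$. Choose $j$ such that $q_j$ is an endpoint of the $j$th side of $Q$. Then $h_j$ lies beyond all the walls of coordinate $j$, so $h_j\beta_j=-4H|h_j|$. Moreover $|h_j|\ge|h|/C$, because $0$ is interior to $Q$. With (A.6), this gives
$$\langle\Lambda^{-1}h,\beta\rangle\le-H|h|/C.$$
Fix $H$ so large that the two inequalities contradict each other. Then on $E(\theta_0)$ no fixpoint has $(x,\hat\rho(x))\in U$.

*Step 4: summing over centers and radii.* Let $S_n(\theta)=\sum_{i=1}^n\psi_\theta(X_i)$. On $E(\theta_0)$ the layer contains only $2G+K$ observations. Since $J$ is invertible and $\gamma$ is small, (A.10) yields constants $c',C'>0$ such that, on $E(\theta_0)$,
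$$|S_n(\theta_0)-(m,0)|\le C',\qquad|S_n(\theta)-(m,0)|\ge c'n|\theta-\theta_0|-C'\quad(\theta\in U).$$
Thus $E(\theta_0)$ and $E(\theta_1)$ are disjoint whenever $n|\theta_0-\theta_1|>2C'/c'$. The ball of radius $n^{-1/2}$ around $\theta^*$ contains at least a constant times $n^{(p+1)/2}$ points with this separation. By (A.11), the union $E$ of their events has probability bounded below.

*Step 5: conclusion.* For a distribution with a density, the empirical measure converges almost surely, uniformly over measurable convex sets [15]. Apply this to balls and to their intersections with half-spaces. Since $f>0$, it follows that $\hat\rho\to\rho$ and $\hat g\to g_\alpha$ uniformly on compact sets.

Choose a closed Euclidean ball $W$ around $x^*$ such that $g_\alpha(W)\subset\operatorname{int}W$ and $(x,\rho(x))\in U$ for all $x\in W$. By compactness, $g_\alpha^k(\mathcal K)\subset\operatorname{int}W$ for some $k$. With probability tending to one, we have $\hat g(W)\subset W$, $\hat g^k(\mathcal K)\subset W$, and $(x,\hat\rho(x))\in U$ on $W$. If $E$ also occurs, $W$ contains no fixpoint. This proves (a).

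Each coordinate of $\hat g(x)$ has at least $m/2$ observations weakly on each side. With probability tending to one, the range of $\hat g$ therefore lies in the box bounded by the marginal quantiles of orders $\alpha/4$ and $1-\alpha/4$. Under the hypothesis of (b), $|g_\alpha(x)-x|$ is bounded below on this box outside $\operatorname{int}W$. Uniform convergence excludes sample fixpoints there, which proves (b). ■

### PROOF OF COROLLARY 1

Proof: Reflection of the $j$th coordinate preserves the norm, so
$$\Psi_j(x,r)=\int_{\|v\|\le r,\ v_j>0}f(x+v)\,(1-e^{2x_jv_j})\,dv.$$
This has the sign of $-x_j$. Hence $0$ is the only population fixpoint, and $A$ is diagonal with
$$A_{jj}=-2\int_{\|v\|\le\rho(0),\ v_j>0}v_jf(v)\,dv.$$
Integrate first in $v_j$ and use $\int_0^at\,e^{-t^2/2}dt<1$. This gives $0<-A_{jj}<\Lambda_{jj}$. By (A.7), $Dg_\alpha(0)$ is diagonal with entries in $(0,1)$, and Theorem 2(b) applies. ■

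### PROOF OF COROLLARY 2

Proof: By the symmetries of the norm, $\int_{\|v\|\le1}\operatorname{sgn}(v)\,v^{\mathrm T}dv=aI$ with $a>0$. As $\alpha\to0$, Taylor expansion gives $V/\rho^{p+1}\to a\nabla f$ uniformly near $x_0$. So $V$ eventually points inward on any fixed small sphere around $x_0$. Brouwer's theorem yields zeros $x_\alpha^*\to x_0$.

Put $r=\rho(x_\alpha^*)$, which tends to zero. Differentiate the integral for $\Psi$ at $(x_\alpha^*,r)$ and use $\nabla f(x_\alpha^*)\to0$. For $j\ge1$,
$$\nabla_x\Psi_j=r^{p+1}\big(a\nabla\partial_jf(x_0)+o(1)\big),\qquad\partial_r\Psi_j=O(r^p),\qquad\nabla\rho=-\frac{\nabla_x\Psi_0}{\partial_r\Psi_0}=o(r).$$
Thus $A=r^{p+1}(a\nabla^2f(x_0)+o(1))$. Also $\Lambda=r^{p-1}(a'I+o(1))$ with $a'>0$. By (A.7),
$$Dg_\alpha(x_\alpha^*)=I+r^2\big((a/a')\nabla^2f(x_0)+o(1)\big),$$
whose spectral norm is less than one for small $\alpha$. ■

### PROOF OF THEOREM 3

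Proof: Fix $H$ as in Lemma 2. The seed of a seeded trap is an observation in $z+\varepsilon Q$, so the iteration does not stop from it. It suffices to find one seeded trap.

Let $O$ be a closed ball on which $f$ is positive and Lipschitz, shrunk so that $P(O)\le1/2$. We first use a Poisson process of intensity $nf$. For $a\in O$, define $r_a$ by $nf(a)\operatorname{vol}B(0,r_a)=m$. Then $r_a$ is of order $(m/n)^{1/p}$, and the hypothesis on $m$ gives $mr_a=o(\sqrt m)$. Choose at least $cn/m$ disjoint balls $B(a,3r_a)$ inside $O$.

Consider one of them. The cube centered at $a$ with side $r_am^{-1/p}$ contains exactly one point $X$ with probability bounded below. Condition on this event and on $X$. The other points form a Poisson process of intensity $nf$ off the cube. Set
$$\varepsilon=r_a/m,\qquad z=X+\varepsilon e_1,\qquad r=r_a+4R\varepsilon i,\quad i=0,1,\dots,[\sqrt m].$$
If $m$ exceeds a constant depending only on the norm, then $\varepsilon\le\varepsilon_0r$, the layer and sectors lie in $B(a,3r_a)$, and the cube misses every region of (A.2) and (A.3).

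We check the hypotheses of Lemma 3. For the constant intensity $nf(a)$, central symmetry and the choice of $r$ give $\sum_\sigma(1,\sigma)\mu_\sigma=(m,0)+O(\sqrt m)$. Replacing this intensity by $nf$ changes the sum by $O(mr_a)=o(\sqrt m)$, and removing the cube changes it by $O(1)$. The other hypotheses follow from (ii) and from the volume $O(\varepsilon r^{p-1})$ of the layer. For large $n$, the constant $C_1$ can be taken to depend only on the norm. The same is then true of the required lower bound $m_0$.

By Lemma 3, each radius gives a seeded trap with conditional probability at least $cm^{-(p+1)/2}$. These events are disjoint, since a trap of radius $r$ forces $|\hat\rho(z)-r|<2R\varepsilon$. Each chosen ball therefore contains a seeded trap with probability at least $cm^{-p/2}$, independently of the others. The probability that none does is at most $\exp(-cn/m^{1+p/2})$.

This last event depends only on the points in $O$. Conditioning on a total of $n$ points multiplies its probability by at most
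$$\max_k\Pr\big(\mathrm{Poisson}(n(1-P(O)))=k\big)\big/\Pr(\mathrm{Poisson}(n)=n),$$
which is bounded because $P(O)\le1/2$. ■
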